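# ON KUHN-TUCKER POINTS OF QUADRATIC AND GENERIC POLYNOMIAL FUNCTIONS OF NONNEGATIVE VARIABLES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The purpose of this paper is to establish the following classification of objective functions.

> Fix a rational quadratic function $f$, or a generic rational polynomial $f$ of degree at least two in at least three variables. If the bordered Hessian of $f$ has at most two negative eigenvalues at every noncritical point of the nonnegative orthant, then approximate Kuhn-Tucker points of $f$ on polytopes in nonnegative variables can be found in polynomial time. Otherwise, finding them is CLS-complete.

The polytopes may involve additional variables that do not occur in $f$. "Generic" means outside an algebraic hypersurface in the space of coefficients. On the tractable side, we actually find an exact local minimizer of a quadratic function, and a point within any prescribed distance of a local minimizer of a generic polynomial. For quadratic functions, the algorithm remains polynomial when $f$ is part of the input, and the criterion itself can be tested in polynomial time. We do not settle the nongeneric polynomials of degree three or more that satisfy the criterion.

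The starting point is the work of Martos [17], [18] and of Cottle and Ferland [7], [8], who found a finitely testable class of nonconvex quadratic programs that can be solved by local methods. The bordered Hessians of their objective functions have one negative eigenvalue. It is natural to ask how far such a class can be enlarged if only a local solution is required. Kontogiannis, Pagourtzis and Panageas [14] recently answered this question in terms of the ordinary Hessian: one negative eigenvalue is tractable and two are hard in the worst case. We show that nonnegativity moves this boundary, just as it moves the boundary of convexity in [7], and that the bordered Hessian locates it exactly.

Section 2 contains the definitions and section 3 the earlier results that we use. Quadratic functions are treated in section 4 and polynomials of any degree in section 5. The converse and the classification are proved in section 6.

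## 2. Basic definitions

Let $f$ be a polynomial on $E^k$ with rational coefficients. Gradients are row vectors. We consider the programs

$$\text{minimize } f(x_1,\dots,x_k)\quad\text{subject to } x\in P, \tag{1}$$

where $n\geqslant k$ and $P\subset E^n_+$ is a nonempty bounded polyhedron given by rational linear inequalities. Let $K\subset E^k_+$ be the projection of $P$ on the first $k$ coordinates. A point $x\in P$ with projection $y$ is an *$\varepsilon$-Kuhn-Tucker point* if

$$\nabla f(y)(y'-y)\geqslant-\varepsilon\quad\text{for all } y'\in K. \tag{2}$$

For $\varepsilon=0$, this is equivalent to the usual conditions with multipliers.

The problem $\mathrm{KT}(f)$ asks for a rational $\varepsilon$-Kuhn-Tucker point, given $P$ and a rational $\varepsilon>0$. *Size* means binary encoding length, so polynomial time allows only a polynomial dependence on $\log(1/\varepsilon)$. The problem belongs to the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [11, Theorem 5.1]. The complete problems of this class are believed to have no polynomial algorithms.

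If $\nabla f(y)\neq0$, let $\iota(f,y)$ be the number of negative eigenvalues of the form $\nabla^2f(y)$ restricted to the hyperplane $\ker\nabla f(y)$. The *bordered Hessian*

$$\begin{bmatrix}\nabla^2f(y)&\nabla f(y)^{\mathrm T}\\ \nabla f(y)&0\end{bmatrix}$$

then has exactly $\iota(f,y)+1$ negative eigenvalues [5]. The *index* $\iota(f)$ is the largest value of $\iota(f,y)$ at a noncritical point $y\in E^k_+$, and is zero if $f$ is constant. Quasi-convex functions have index zero [1]. The inequality $\iota(f,y)\geqslant2$ is preserved by small changes in $y$ and in the coefficients of $f$.

We call $f$ *strict at $y$* if $\ker\nabla f(y)$ contains no two-dimensional subspace on which $\nabla^2f(y)$ is negative semi-definite. Here $y$ may be a critical point. A polynomial of degree $d\geqslant2$ in $k\geqslant2$ variables is *strict* if it is strict at every point of $E^k_+$ and its leading form $f_d$ is strict at every point of $E^k_+\backslash0$. Strict polynomials have index at most one.

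Quadratic functions are written $\phi(x)=\frac12x^{\mathrm T}Dx+c^{\mathrm T}x$ with $D$ symmetric. Inequalities between matrices or vectors are meant entry by entry.

## 3. Earlier results

The class of Martos, Cottle and Ferland has the following description.

**Theorem** [7], [8], [17], [18]: A nonconvex quadratic function $\phi$ is quasi-convex on $E^n_+$ if and only if $\begin{bmatrix}D&c\\c^{\mathrm T}&0\end{bmatrix}$ is nonpositive and has exactly one negative eigenvalue. If also $c\neq0$, then $\phi$ is pseudo-convex on $E^n_+$. (3)

Beyond this class, global minimization is NP-hard even when $D$ has one negative eigenvalue [19]. Local minimization behaves differently.

**Theorem** [14, Theorem 5.1]: If $D$ has at most one negative eigenvalue, an exact local minimizer of $\phi$ on a polytope can be computed in polynomial time. (4)

Fearnley, Goldberg, Hollender and Savani [12] proved that finding a Kuhn-Tucker point of a general quadratic program is CLS-complete. An analysis of their construction gives the next result.

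**Theorem** [14, Theorem 6.1(i)]: Finding a Kuhn-Tucker point of $\phi$ on the unit cube is CLS-hard when $D$ has exactly two negative eigenvalues, even if an approximate point is accepted. (5)

Finding a local minimizer under the same restriction is NP-hard [14, Corollary B.1].

We also use three standard tools. Convex quadratic programs can be solved exactly in polynomial time [15]. A polynomial of fixed degree that is convex on a rational polytope can be minimized there to any accuracy in polynomial time by the ellipsoid method [13]. Finally, for formulas of fixed degree and length in a fixed number of real variables, quantifiers can be eliminated in polynomial time, and the resulting polynomials have bounded degree and coefficients of polynomial size [2].

## 4. Quadratic functions of index at most one

The first lemma adapts the bracketing and rounding argument used for (4) in [14]. We need it for a linear fractional parameter.

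**Lemma 1.** Let $\phi$ be a rational quadratic function, $P$ a rational polytope and $\zeta$ a rational number. Let $a,b$ be rational affine functions such that $b(x)>0$ whenever $x\in P$ and $\phi(x)<\zeta$. Put $\tau=a/b$ and

$$\psi(\lambda)=\min\bigl(\{\zeta\}\cup\{\phi(x)\mid x\in P,\ a(x)=\lambda b(x)\}\bigr).$$

Suppose that, for rational $\lambda$, we can compute $\psi(\lambda)$ in polynomial time, together with a minimizing $x$ if $\psi(\lambda)<\zeta$. Let $\lambda^-<\lambda^0<\lambda^+$ be given rational numbers with

$$\psi(\lambda^0)<\zeta,\qquad\psi(\lambda^0)\leqslant\psi(\lambda^\pm). \tag{6}$$

Then we can compute in polynomial time a local minimizer $x$ of $\phi$ on $P$ such that $\phi(x)\leqslant\psi(\lambda^0)$ and $\lambda^-<\tau(x)<\lambda^+$.

*Proof.* For a face $F$ of $P$, let $S_F$ be the set of points of $F$ at which the restriction of $\phi$ to the affine hull of $F$ is stationary. This is a polytope whose vertices have polynomial size. The function $\phi$ is constant on it, since along a segment in $S_F$ the derivative of $\phi$ vanishes at both ends. If the constant is less than $\zeta$, then $\tau(S_F)$ is an interval whose endpoints are attained at vertices. We can therefore compute an integer $N$ of polynomial size that bounds the denominators of all these endpoints, for all $F$.

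Insert the midpoints of $[\lambda^-,\lambda^0]$ and $[\lambda^0,\lambda^+]$. Of the three inner points, take one with least $\psi$ as the new $\lambda^0$, and take its two neighbors as the new $\lambda^\pm$. This preserves (6) and at least halves the longer of the two subintervals. After polynomially many steps, the interval $I=(\lambda^-,\lambda^+)$ has length less than $N^{-2}$.

The set $\{x\in P\mid\phi(x)\leqslant\psi(\lambda^0)\}$ is compact and $\tau$ is continuous on it. Hence $\psi$ attains a minimum $v$ on the closure of $I$. By (6), it attains this value in $I$. Any $x\in P$ with $\phi(x)=v$ and $\tau(x)\in I$ is a local minimizer on $P$, because $\tau$ takes its values in $I$ near $x$.

Let $F$ be the smallest face containing one such point. The point belongs to $S_F$, so $\tau(S_F)$ meets $I$, and $\psi=v$ on $\tau(S_F)\cap I$. Either $\tau(S_F)$ contains $\lambda^0$, or it has an endpoint in $I$. But $I$ contains at most one fraction with denominator at most $N$, and continued fractions will find it. Comparing $\psi$ at this fraction and at $\lambda^0$ yields a parameter in $I$ with value $v$. The corresponding minimizer is the required point.

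The next lemma handles a second negative eigenvalue. Below the stationary value of $\phi$, we can search over an angle instead of a linear function. The slices obtained in this way are not convex programs, but they are pseudo-convex ones.

**Lemma 2.** Let $\phi$ be a rational quadratic function and $x^1$ a rational point of a rational polytope $P$. Suppose that either

(i) $D$ has at most one negative eigenvalue, or

(ii) $D$ has exactly two negative eigenvalues, and $\phi(x^1)<\phi(\bar x)$ for some $\bar x\in E^n$ with $D\bar x+c=0$.

Then a local minimizer of $\phi$ on $P$ with value at most $\phi(x^1)$ can be computed in polynomial time.

*Proof.* In case (i), symmetric Gaussian elimination gives a rational linear form $s$ such that $\phi$ is convex on each hyperplane $s(x)=\lambda$. Apply Lemma 1 with $\tau=s$, $\zeta=\phi(x^1)+1$, $\lambda^0=s(x^1)$, and $\lambda^\pm$ outside the range of $s$ on $P$. Each evaluation of $\psi$ is a convex quadratic program.

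In case (ii), we may take $\bar x$ rational, since all stationary points have the same value. Put $\zeta=\phi(\bar x)$ and $w=x-\bar x$. Elimination now gives

$$\phi(x)-\zeta=G(w)-\alpha s(w)^2-\beta t(w)^2,$$

where $G$ is a positive semi-definite form, $s,t$ are linear forms, $\alpha,\beta>0$, and all data are rational. Wherever $\phi<\zeta$, we have $(s,t)\neq0$. For a nonzero rational $e\in E^2$, define

$$P[e]=\{x\in P\mid (s(w),t(w))=re\text{ for some }r\geqslant0\}.$$

On $P[e]$, the number $r$ is a linear function of $w$, and

$$\phi(x)-\zeta=G(w)-\gamma r(w)^2,\qquad\gamma=\alpha e_1^2+\beta e_2^2. \tag{7}$$

Let $m(e)$ be the smaller of $\zeta$ and the minimum of $\phi$ on $P[e]$. We first show how to compute $m(e)$.

Write $P=\{x\mid Ax\leqslant h\}$. Following Charnes and Cooper [6], solve the convex program

$$\text{minimize } G(w)\quad\text{subject to}\quad Aw\leqslant\kappa(h-A\bar x),\quad\kappa\geqslant0,\quad(s(w),t(w))=e.$$

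Since $P$ is bounded and $w\neq0$, every feasible solution has $\kappa>0$. The feasible solutions thus correspond to the points $\bar x+w/\kappa$ of $P[e]$ with $r>0$. If the program is infeasible or its value is at least $\gamma$, then $m(e)=\zeta$. Otherwise we obtain a point of $P[e]$ at which $\phi<\zeta$. Starting there, apply case (i) to the right side of (7). This gives a local minimizer $\bar x+w$ on $P[e]$ with value less than $\zeta$.

We claim that it is a global minimizer on $P[e]$. Suppose that $\bar x+w'$ is a better point, and let $B$ be the symmetric bilinear form associated with the right side of (7). Both $r(w)$ and $r(w')$ are positive. The Cauchy-Schwarz inequality for $G$ gives

$$\begin{aligned}-B(w,w')&\geqslant\gamma r(w)r(w')-\sqrt{G(w)G(w')}\\&\geqslant\sqrt{B(w,w)B(w',w')}\;>\;-B(w,w).\end{aligned}$$

The middle step is the inequality $pp'-qq'\geqslant\sqrt{(p^2-q^2)(p'^2-q'^2)}$, valid for $p>q\geqslant0$ and $p'>q'\geqslant0$. Hence $B(w,w'-w)<0$, and $w'-w$ is a feasible direction of descent. This contradiction proves the claim.

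Now compute $m$ at the eight nonzero vectors in $\{-1,0,1\}^2$ and at the vector $(s,t)$ belonging to $x^1$. Let $e^0$ be the best of these nine, so that $m(e^0)\leqslant\phi(x^1)$. Let $e,e'$ be the nearest of the eight vectors lying strictly on either side of the ray through $e^0$. They form an angle of at most $90^\circ$.

Define affine functions $r_1,r_2$ of $x$ by $(s,t)=r_1e+r_2e'$. Apply Lemma 1 to $P\cap\{r_1\geqslant0,\ r_2\geqslant0\}$ with $a=r_2$ and $b=r_1+r_2$. For $0\leqslant\lambda\leqslant1$, we have $\psi(\lambda)=m((1-\lambda)e+\lambda e')$. Thus (6) holds with $\lambda^-=0$, $\lambda^+=1$, and $\lambda^0$ corresponding to $e^0$. The resulting point has $r_1>0$ and $r_2>0$, so it is a local minimizer on all of $P$. This proves the lemma.

**Theorem 1.** A rational quadratic function $\phi$ has index at most one on $E^n_+$ if and only if either

(a) $D$ has at most one negative eigenvalue, or

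(b) $D$ has exactly two negative eigenvalues, $D\bar x+c=0$ has a solution $\bar x\in E^n$, and $\phi(x)\leqslant\phi(\bar x)$ for all $x\in E^n_+$.

This alternative can be tested in polynomial time. When it holds, an exact local minimizer of $\phi$ on any nonempty rational polytope $P\subset E^n_+$ can be computed in time polynomial in the sizes of $\phi$ and $P$.

*Proof.* Let $D$ have $\nu$ negative eigenvalues. At a noncritical point, $\iota(\phi,x)$ is $\nu$ or $\nu-1$. Hence only the case $\nu=2$ requires discussion.

If $c$ is not in the range of $D$, some $z\in\ker D$ has $\nabla\phi(x)z=c^{\mathrm T}z\neq0$. Then $\ker\nabla\phi(x)$ is a complement of the line through $z$, and $\iota(\phi,x)=2$.

Otherwise, put $w=x-\bar x$ and suppose that $Dw\neq0$. The hyperplane $\ker\nabla\phi(x)$ is the $D$-orthogonal complement of $w$. If $w^{\mathrm T}Dw>0$, this complement carries both negative eigenvalues. Conversely, suppose that it contains a plane on which $D$ is negative definite. Then $w$ lies in the $D$-orthogonal complement of that plane, where $D$ is positive semi-definite. Since $Dw\neq0$, it follows that $w^{\mathrm T}Dw>0$. As $w^{\mathrm T}Dw=2(\phi(x)-\phi(\bar x))$, the characterization is proved.

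The inequality in (b) says that the form $-(x-\xi\bar x)^{\mathrm T}D(x-\xi\bar x)$ in the variables $(x,\xi)$ is copositive. Its matrix has two positive eigenvalues. We use an argument that goes back to [9]. Suppose the matrix is not copositive, and take a minimal principal submatrix $C$ that is not copositive, say of order $p\geqslant2$. On the standard simplex, the form of $C$ is nonnegative on the relative boundary and has a negative minimum at a relative interior point. Moving from that point to the boundary shows that $C$ is positive definite on the subspace of vectors with coordinate sum zero. Hence $p-1\leqslant2$. It therefore suffices to test the principal submatrices of order at most three, which takes polynomial time.

In case (a), Lemma 2 supplies the local minimizer. In case (b), use linear programming to find points of $P$ that span its affine hull. Evaluate $\phi$ at these points and at their pairwise midpoints. These values determine $\phi$ on $P$. If all of them equal $\phi(\bar x)$, then $\phi$ is constant on $P$. If not, one of them is smaller than $\phi(\bar x)$, and Lemma 2 applies. This completes the proof.

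Conditions (a) and (b) are unaffected by adding variables that do not occur in $\phi$, so Theorem 1 covers all the programs (1). It also contains a direct counterpart of (3).

**Corollary 1.** If $\begin{bmatrix}D&c\\c^{\mathrm T}&0\end{bmatrix}$ is nonpositive and has at most two negative eigenvalues, then an exact local minimizer of $\phi$ on any nonempty rational polytope $P\subset E^n_+$ can be computed in polynomial time.

Indeed, the quadratic form with this matrix satisfies (a) or (b), with the origin as stationary point. We apply Theorem 1 to it on $P\times\{1\}$.

## 5. Strict polynomials

For polynomials of higher degree, we do not have a single family of slices that works everywhere, because the direction of negative curvature may turn from place to place. Instead, we cover the feasible set by cells on whose faces the objective can be minimized globally. The best point on these faces identifies a cell that contains a local minimizer. Separating sets are used in this way for local search on graphs in [16], and for functions of two variables in [20].

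Put

$$\rho(y)=1+y_1+\dots+y_k,\qquad g_y(u)=\rho(y)^{-d}f(y+\rho(y)u).$$

By a *frame* we mean a set of $k$ linearly independent rational linear forms on $E^k$.

**Lemma 3.** Let $f$ be strict of degree $d$. There are a finite list of frames, rational numbers $\delta\in(0,1)$ and $\mu>0$, and positive integers $M,N$ with the following property. For each $y\in E^k_+$, we have $g_y(u)+M\geqslant1$ for $|u|\leqslant\delta$, and some frame in the list satisfies

$$v^{\mathrm T}\,\nabla^2\bigl[(g_y+M)^N\bigr](u)\,v\geqslant\mu|v|^2 \tag{8}$$

whenever $|u|\leqslant\delta$, $\ell$ belongs to the frame, and $\ell(v)=0$.

*Proof.* The closure $\mathcal G$ of the family $\{g_y\}$ in the space of coefficients consists of the $g_y$ and the polynomials $f_d(e+u)$, with $e$ in the standard simplex. It is compact, and each of its members is strict at $u=0$.

For $g\in\mathcal G$, the form $\nabla^2g(0)$ has at most one nonpositive eigenvalue on $\ker\nabla g(0)$. Hence it is positive definite on $\ker\nabla g(0)\cap\ker\ell$ for some linear form $\ell\neq0$. By Debreu's lemma [10], there is an $r>0$ such that

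$$\nabla^2g(0)+r\nabla g(0)^{\mathrm T}\nabla g(0)$$

is positive definite on $\ker\ell$. This remains true if $r$ is increased, or if $g$, $\ell$ and the point $0$ are changed slightly. In particular, we may choose a whole frame of forms close to $\ell$. By compactness, finitely many frames and common values of $r$, $\delta$ and the lower bound $\mu$ serve for all of $\mathcal G$.

Choose $M$ and $M'$ so that $1\leqslant g+M\leqslant M'$ on the unit ball for all $g\in\mathcal G$. Choose $N\geqslant1+rM'$. Then (8) follows from

$$\nabla^2\bigl[(g+M)^N\bigr]=N(g+M)^{N-1}\Bigl(\nabla^2g+\frac{N-1}{g+M}\nabla g^{\mathrm T}\nabla g\Bigr).$$

**Theorem 2.** Let $f$ be a fixed strict rational polynomial. Given a program (1) and a rational $\varepsilon>0$, we can compute in polynomial time a rational $\varepsilon$-Kuhn-Tucker point whose projection lies within distance $\varepsilon$ of a local minimizer of $f$ on $K$.

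*Proof.* The data of Lemma 3 depend only on $f$ and are built into the algorithm. For rational $y$, a frame satisfying (8) can be found by quantifier elimination. We call it the frame of $y$.

*Cells and walls.* For each frame, fix a rational parallelotope $\Pi$ centered at $0$, bounded by level hyperplanes of its forms, and contained in the ball of radius $\delta/(10k)$. Let $\delta'>0$ be such that every $\Pi$ contains the ball of radius $\delta'$ in its interior. The *cell* of $y$ is $y+\rho(y)\Pi$, where $\Pi$ belongs to the frame of $y$. On this cell, $\rho$ differs from $\rho(y)$ by at most $\rho(y)/10$. Thus, if the cells of $y$ and $y'$ meet, then $\rho(y)\leqslant2\rho(y')$, and

$$\text{the cell of } y\text{ lies within distance }\tfrac12\delta\rho(y')\text{ of }y'. \tag{9}$$

Let $R\geqslant2$ be a bound of polynomial size for $\rho$ on $K$. Using a grid of mesh proportional to $2^j$ in each region $2^j\leqslant\rho\leqslant2^{j+1}$, choose $O(\log R)$ rational points of $E^k_+$ such that every $z\in K$ lies within $\delta'\rho(z)/8$ of one of them. From now on, we use only the cells of these points. For every $z\in K$, the ball with center $z$ and radius $\delta'\rho(z)/4$ lies in the interior of some cell.

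Divide each facet of the cell of each chosen point $y$ into a bounded number of rational polytopes of diameter at most $\delta'\rho(y)/8$. Call these the *walls*. There are $O(\log R)$ walls, and every wall that meets $K$ lies in the interior of some cell.

*Exact comparisons.* Let $K'$ be a nonempty intersection of $K$ with a rational polytope. Suppose that $K'$ lies within distance $\delta\rho(y)$ of a chosen point $y$, and in a level hyperplane of a form in the frame of $y$. By (8),

$$F_y(z)=\bigl(\rho(y)^{-d}f(z)+M\bigr)^N$$

is convex on $K'$. It is an increasing function of $f$ there, with derivative at least $\rho(y)^{-d}$. So the minimum of $f$ on $K'$ can be approximated to any accuracy in polynomial time.

Two such minima can in fact be compared exactly. A minimizer on $K'$ is a convex combination of $k+1$ projected vertices of the corresponding polytope in $E^n$. These vertices have polynomial size. Hence the minimum is that of a polynomial of fixed degree, with coefficients of polynomial size, on a simplex of fixed dimension. By quantifier elimination, the difference of two such minima is a root of a nonzero integer polynomial of bounded degree and polynomial size. It is therefore either zero or at least $2^{-p}$ in absolute value, where $p$ is a known polynomial in the size of the data. Sufficiently accurate approximations decide its sign.

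*Choice of a cell.* Suppose that some wall meets $K$. Among all such walls, find one, $W$, for which the minimum of $f$ on $K\cap W$ is least. Let $z^0$ be a point attaining this minimum. We do not need to compute $z^0$. The wall $W$ belongs to the cell of some point $y$ and lies in a hyperplane $\ell=s_0$, where $\ell$ is in the frame of $y$. Let $Q$ be a cell whose interior contains $W$.

If no wall meets $K$, then $K$ lies in the interior of a single cell $Q$. In this case, let $y$ be its center, $\ell$ any form in its frame, $z^0$ any rational point of $K$ of polynomial size, and $s_0=\ell(z^0)$.

In both cases, (9) shows that $Q$ lies within distance $\frac12\delta\rho(y)$ of $y$. Moreover,

$$z^0\in K\cap\operatorname{int}Q,\qquad\ell(z^0)=s_0,\qquad f\geqslant f(z^0)\ \text{ on }K\cap\partial Q. \tag{10}$$

*Search in the cell.* Let $\psi(s)$ be the minimum of $f$ on $K\cap Q\cap\{\ell=s\}$, with value $+\infty$ if this set is empty. Begin with $s=s_0$ and a rational $w$ larger than the width of $\ell(Q)$. At each step, compare $\psi(s)$ with $\psi(s\pm w/2)$. Replace $s$ by the better of the two new points if it is strictly better than $s$, and in any case halve $w$. At all times,

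$$\psi(s)\leqslant\psi(s\pm w),\qquad\psi(s)\leqslant f(z^0).$$

Let $T=Q\cap\{|\ell-s|\leqslant w\}$, and let $v$ be the minimum of $f$ on $K\cap T$. We claim that $v$ is attained at an interior point $z^*$ of $T$. There are three cases.

- If $v<\psi(s)$, no minimizer lies on $\partial T$, by (10) and the inequalities just displayed.
- If $v=\psi(s)<f(z^0)$, take a minimizer with $\ell=s$. By (10), it does not lie on $\partial Q$.
- If $v=\psi(s)=f(z^0)$, then $s$ has never changed, and we take $z^*=z^0$.

Thus $z^*$ is a local minimizer of $f$ on $K$.

*Approximation of $z^*$.* Write $F=F_y$. Let $\pi$ be the orthogonal projection on the hyperplane $\ell=s$. When $w$ is small enough, $\pi(T)$ lies within distance $\delta\rho(y)$ of $y$. Then $F\circ\pi$ is convex on $T$, and $|F-F\circ\pi|\leqslant Cw$ on $T$ for a number $C$ of polynomial size that is independent of $w$.

Compute a rational $x\in P$ whose projection $z\in K\cap T$ minimizes $F\circ\pi$ on $K\cap T$ to within $w$. The midpoint $z'$ of $z$ and $z^*$ also lies in $K\cap T$. Hence

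$$F(\pi z)\leqslant F(\pi z^*)+w,\qquad F(\pi z')\geqslant F(z^*)-Cw\geqslant F(\pi z^*)-2Cw.$$

By (8),

$$\frac{\mu}{8\rho(y)^2}|\pi z-\pi z^*|^2\leqslant\frac{F(\pi z)+F(\pi z^*)}2-F(\pi z')\leqslant\Bigl(2C+\frac12\Bigr)w.$$

Also, $z$ and $z^*$ are at distance $O(w)$ from their images under $\pi$. Polynomially many halvings of $w$ therefore make $|z-z^*|$ smaller than any prescribed number of polynomial size. Since $z^*$ satisfies (2) with $\varepsilon=0$, and $\nabla f$ has a Lipschitz constant of polynomial size on $K$, the theorem follows.

*Remark.* Strict polynomials include an analogue of the class in Corollary 1. Let $p$ be a form of degree $d\geqslant2$ in $k+1$ variables with positive coefficients. Suppose that its Hessian is nonsingular and has at most two positive eigenvalues throughout $E^{k+1}_+\backslash0$. Then $f(y)=-p(y,1)$ is strict. For otherwise, at some $x\in E^{k+1}_+\backslash0$, the form $\nabla^2p(x)$ would be positive semi-definite on a plane in $\ker\nabla p(x)$. By Euler's identity, it would remain so on the three-dimensional span of this plane and $x$, contrary to the hypothesis.

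## 6. Proof of the classification

We next show that each individual function of index at least two is as hard as the whole family in (5). The argument magnifies $f$ near one point, and places the convex part of a given quadratic program in the constraints.

**Theorem 3.** If $f$ is a fixed rational polynomial with $\iota(f)\geqslant2$, then $\mathrm{KT}(f)$ is CLS-complete.

*Proof.* Only hardness remains to be shown. Let $q$ be a rational quadratic function on $C=[0,1]^m$ whose Hessian has exactly two negative eigenvalues. By (5), it suffices to recover an exact Kuhn-Tucker point of $q$ from a solution of a suitable instance of $\mathrm{KT}(f)$. All constants implied by $O(\cdot)$ below are computable, have size polynomial in that of $q$, and are independent of the small parameters.

First, it is enough to find a $\sigma^2$-Kuhn-Tucker point $u$ of $q$, for a suitable $\sigma>0$ of polynomial size. At such a point, for each $i$, one of the linear systems

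$$\{u_i=0,\ \partial_iq\geqslant0\},\qquad\{u_i=1,\ \partial_iq\leqslant0\},\qquad\{\partial_iq=0\}$$

holds to within $\sigma$. Select one for each $i$. The least possible violation on $C$ of the selected systems is the value of a linear program. By Cramer's rule, it is either zero or larger than $\sigma$, if $\sigma$ is chosen small enough. So it is zero, and linear programming gives an exact Kuhn-Tucker point.

Now write

$$q(u)=G(u)-\beta_1s_1(u)^2-\beta_2s_2(u)^2,\qquad G=L_0+\sum_j\alpha_jL_j^2.$$

Here $L_0$ is affine, the $s_i$ and the other $L_j$ are linear, $\alpha_j,\beta_i>0$, and $|L_j|\leqslant1$ on $C$ for $j\geqslant1$.

We approximate the squares in $G$ by a known folding construction [3], [4], [21]. For $|v_0|\leqslant1$, impose the linear constraints

$$2|v_{i-1}|-1\leqslant v_i\leqslant1\qquad(i=1,\dots,h).$$

Then

$$\sum_{i=1}^h4^{-i}(2v_i+1)+4^{-h}-v_0^2=\sum_{i=1}^h4^{1-i}\Bigl[\Bigl(\frac{v_i+1}2\Bigr)^2-v_{i-1}^2\Bigr]+4^{-h}(1-v_h^2).$$

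The right side is nonnegative. It is at most $4^{-h}$ when each $v_i$ equals its lower bound. Apply this with $v_0=L_j(u)$ for each $j\geqslant1$. For any $\eta\in(0,1)$, we obtain a polytope $Z$ of points $(u,v)$ and an affine function $z(u,v)$, both of size polynomial in the size of $q$ and $\log(1/\eta)$, such that

$$\begin{aligned}&z=O(1)\ \text{ and }\ z\geqslant G(u)\quad\text{on }Z,\\&\text{every }u\in C\text{ has a }v\text{ with }(u,v)\in Z\text{ and }z\leqslant G(u)+\eta.\end{aligned} \tag{11}$$

Since $\iota(f)\geqslant2$, there is a rational point $a$ in the interior of $E^k_+$ with $\iota(f,a)\geqslant2$. Choose rational vectors $d_0,d_1,d_2$ such that

$$\nabla f(a)d_0=1,\qquad\nabla f(a)d_1=\nabla f(a)d_2=0,$$

$$d_1^{\mathrm T}\nabla^2f(a)d_2=0,\qquad d_i^{\mathrm T}\nabla^2f(a)d_i=-2\gamma_i<0\quad(i=1,2).$$

For $y=a+\delta(\xi_1d_1+\xi_2d_2)+\delta^2zd_0$, Taylor's formula gives

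$$f(y)=f(a)+\delta^2(z-\gamma_1\xi_1^2-\gamma_2\xi_2^2)+\delta^3H(\delta,\xi_1,\xi_2,z), \tag{12}$$

where $H$ is a fixed polynomial.

Take positive rational numbers $r_i$ with $|\gamma_ir_i^2-\beta_i|\leqslant\eta$, and substitute $\xi_i=r_is_i(u)$ and $z=z(u,v)$. Choose $\delta\in(0,\eta]$ of polynomial size and so small that $y\geqslant0$ throughout $Z$. Let $P$ be the resulting polytope in the nonnegative variables $y$, $u$ and $v_i+1$. The instance of $\mathrm{KT}(f)$ is $P$ with $\varepsilon=\delta^2\eta$.

Consider a solution, with coordinates $(u,v)$ and $z=z(u,v)$. Divide (2) by $\delta^2$ and use (12). For every $(u',v')\in Z$, with $z'=z(u',v')$, we obtain

$$z'-z-2\sum_{i=1}^2\beta_is_i(u)s_i(u'-u)\geqslant-O(\eta).$$

By (11), we may replace $z'-z$ by $G(u')-G(u)$. Thus

$$\nabla q(u)(u'-u)+\sum_j\alpha_jL_j(u'-u)^2\geqslant-O(\eta)\quad\text{for all }u'\in C.$$

Put $\eta=\theta^2$ and $u'=u+\theta(u''-u)$, where $u''\in C$ is arbitrary. Division by $\theta$ gives $\nabla q(u)(u''-u)\geqslant-O(\theta)$. For a suitable $\theta$ of polynomial size, $u$ is therefore a $\sigma^2$-Kuhn-Tucker point of $q$. This completes the proof.

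It remains to show that Theorems 2 and 3 together cover almost all polynomials.

**Lemma 4.** Let $k\geqslant3$ and $d\geqslant2$. In the space of real polynomials of degree at most $d$ on $E^k$, there is an algebraic hypersurface outside which every polynomial is either strict of degree $d$ or has index at least two.

*Proof.* The polynomials of index at least two form a semi-algebraic set $\mathcal H$. The set $\overline{\mathcal H}\backslash\mathcal H$ has lower dimension than the whole space, so it lies in an algebraic hypersurface [2]. It suffices to show that every $f$ that is not strict of degree $d$ belongs to $\overline{\mathcal H}$.

Suppose that $f$ is not strict at $y\in E^k_+$. Let $V\subset\ker\nabla f(y)$ be a plane on which the Hessian is negative semi-definite, and let $\nu\neq0$ be a linear form vanishing on $V$. For small $\eta>0$, the polynomial $f(z)-\eta|z-y|^2+\eta\nu(z)$ has index at least two at $y$.

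Otherwise, the part $f_d$ of degree $d$ is not strict at some $e\in E^k_+\backslash0$. Let $V$ be a corresponding plane. It is enough to approximate $f_d$ by forms $h$ with $\iota(h,e)\geqslant2$. Indeed, $R^{-d}(f-f_d+h)(Rz)$ tends to $h(z)$ as $R\to\infty$, so $f-f_d+h$ then belongs to $\mathcal H$.

Take a linear form $\lambda$ with $\lambda(e)=1$, choosing it to vanish on $V$ if $e\notin V$. Put

$$\omega(z)=\lambda(z)^{d-2}|z-\lambda(z)e|^2.$$

If $e\notin V$, the form $h=f_d-\eta\omega+\eta\lambda^d$ has the required property for small $\eta>0$.

If $e\in V$, choose a nonzero $v\in V\cap\ker\lambda$ and a nonzero linear form $\nu$ vanishing on $V$. For small $\eta>0$, the form $h_0=f_d-\eta\omega+\eta\lambda^{d-1}\nu$ has a nonzero gradient at $e$ that vanishes on $V$, and $v^{\mathrm T}\nabla^2h_0(e)v<0$. Choose $b$ with $\nabla h_0(e)b=1$ and $\lambda(b)=0$. Put

$$h=h_0+\theta\lambda^d,\qquad w=e-\theta d\,b,\qquad A=\nabla^2h(e).$$

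Both $v$ and $w$ lie in $\ker\nabla h(e)$. Euler's identity $e^{\mathrm T}A=(d-1)\nabla h(e)$ gives

$$w^{\mathrm T}Aw=-d(d-1)\theta+O(\theta^2),\qquad v^{\mathrm T}Aw=O(\theta),$$

while $v^{\mathrm T}Av$ is negative and independent of $\theta$. For small $\theta>0$, the form $A$ is thus negative definite on the span of $v$ and $w$. This proves the lemma.

Combining Theorems 1, 2 and 3 with Lemma 4, we obtain the result stated in the introduction.

**Corollary 2.** Let $f$ be a fixed rational polynomial that is either quadratic, or of degree $d\geqslant2$ in $k\geqslant3$ variables and outside the hypersurface of Lemma 4. Then $\mathrm{KT}(f)$ is solvable in polynomial time if $\iota(f)\leqslant1$, and is CLS-complete if $\iota(f)\geqslant2$.

For quadratic programming, this means that the finitely testable class in Theorem 1 cannot be enlarged by even one function, unless every problem in CLS is solvable in polynomial time. For example, local minimizers of

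$$-x_1x_2-x_3x_4$$

on polytopes in nonnegative variables can be found in polynomial time, whereas finding Kuhn-Tucker points of

$$-x_1x_2-x_3x_4-x_5$$

is CLS-complete. The Hessians of both functions have two negative eigenvalues.

*Remark.* The case left open is that of a polynomial of degree at least three that has index at most one but is not strict. We do not know whether $\mathrm{KT}(f)$ is always solvable in polynomial time in that case.
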